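# How Many Dot Product Dimensions Does Repulsion Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peysakhovich and Bottou showed that a balanced complete bipartite graph on $n$ nodes needs $n-1$ dimensions for an exact dot product embedding, although one attract and one repel dimension suffice. We determine the corresponding cost for every weighted undirected network and every level of squared off-diagonal error, up to the attract-repel rank of the network. Suppose the network agrees off the diagonal with a matrix $M$ that has $p$ positive and $q$ negative eigenvalues. Let $L$ be the least number of nodes whose deletion brings $M$ within squared Frobenius distance $\varepsilon$ of a positive semidefinite matrix. Then the least dimension in which the infimum of the dot product error is at most $\varepsilon$ lies between $L-q$ and $L+p$. Neither shift can be reduced. We deduce the limiting error curve of every fixed block model's probability matrix, and we give a formula for its exact embedding dimension. A separate bound, which needs no rank assumption, covers sampled graphs. All results concern linear reconstruction, without a link function.

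## 1 Introduction

A dot product model gives each node of a network a vector and reads edge weights from inner products. It is poorly suited to networks in which similar nodes avoid one another. The attract-repel (AR) model of Peysakhovich and Bottou (2021) handles such networks by subtracting a second inner product from the first.

Their main theoretical evidence is a separation in dimension. The graph $K_{a,a}$ has AR rank 2 but needs $2a-1$ dot product dimensions (their Proposition 4). They also state that a block model with a nonsingular indefinite $d\times d$ block matrix needs more than $d$ dimensions (their Proposition 6). Both statements concern exact representation of special networks. In applications, including their experiments, embeddings are judged by squared reconstruction error.

That error cannot be read off the spectrum, because self-edges are not scored. The model may give its vectors any lengths, and with enough dimensions this freedom lets it imitate repulsion perfectly. We ask how quickly the imitation improves with the dimension.

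We show that, up to a shift of at most the AR rank, **one extra dot product dimension is worth the deletion of one node**. It is easy to spend a dimension on fitting all the edges at a single node. Our main result (Proposition 1) is that no use of the dimensions does better, beyond that shift. It applies to every AR decomposition of every network. It needs no incoherence or boundedness assumption and loses no constant factor in the error. Both shifts are optimal (Proposition 2).

For example, the best fraction of $K_{a,a}$ that $k$ dot product dimensions can explain is $\frac12+\frac{k}{2a}$, to within $\frac1{2a}$, for $1\le k\le a$. We find the analogous limiting curve for the probability matrix of every fixed block model (Proposition 5). We also find the exact embedding dimension of every such matrix (Proposition 6).

Proposition 1 is most informative when the AR rank is small, and observed graphs need not have small rank. We therefore prove a bound for all networks in terms of eigenvalues and degrees (Proposition 3). For a graph sampled from a fixed indefinite block model, with blocks of linear size and average degree much larger than $\log n$, it shows that matching a constant-dimensional AR embedding takes dot product dimension of the order of the average degree (Proposition 4).

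## 2 Related Work

The closest results are the two propositions of Peysakhovich and Bottou (2021) described above. The later version of their paper (Peysakhovich, Klimovskaia Susmelj and Bottou) keeps the exact bipartite bound and studies approximation experimentally. Indefinite inner products also underlie the eigenmodel (Hoff, 2007) and the generalised random dot product graph (Rubin-Delanchy et al., 2022).

Least squares with an unscored diagonal is the minimum residual criterion of factor analysis (Harman and Jones, 1966). Scheinerman and Tucker (2010) and Fiori et al. (2023) give algorithms for it on graphs. Our subject is its optimal value. The zero-error problem is a form of minimum rank factor analysis; see Saunderson et al. (2012) and Tunçel et al. (2022).

Tucker (2007) studies exact and asymptotic dot product representations. We have not had access to the full thesis. We claim no novelty for the zero-error values of complete multipartite graphs. Nor do we claim the device of devoting a coordinate to one node, which is familiar from Heywood cases in factor analysis. The main new step is the matching lower bound at every error level.

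Another line of work applies a threshold or link function to the inner product (Fiduccia et al., 1998; Seshadhri et al., 2020; Chanpuriya et al., 2020; Lee et al., 2024). That is a different notion of representation, and our bounds do not address it.

Our proofs borrow two tools. Leverage scores are used to study free diagonals by Saunderson et al. (2012), who require them to be small. We use them as fractional deletions instead. We then round these deletions by the pipage method of Ageev and Sviridenko (2004).

## 3 The Reconstruction Error of Symmetric Networks

A network is a real symmetric $n\times n$ matrix $P$, with diagonal set to zero by convention. For a symmetric matrix $X$, write
$$\|X\|_o^2=\sum_{i\ne j}X_{ij}^2 .$$
Write $X_T$ for the principal submatrix on a set $T$. Write $X=X_+-X_-$ for the spectral splitting, in which $X_+,X_-\succeq0$ and $X_+X_-=0$.

A matrix has **type $(k,m)$** if it equals $UU'-VV'$, where $U$ has $k$ columns and $V$ has $m$ columns. Equivalently, it is symmetric with at most $k$ positive and at most $m$ negative eigenvalues.

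**Definition 1.** The reconstruction error with $k$ attract and $m$ repel dimensions is
$$e(k,m)=\inf\{\|P-G\|_o^2: G\text{ has type }(k,m)\}.$$
The dot product error is $e(k)=e(k,0)$. Vector lengths are unrestricted, and the infimum need not be attained.

An **AR decomposition** of $P$ of type $(p,q)$ is a matrix $M=AA'-RR'$ of that type which agrees with $P$ off the diagonal. It may be the minimum nuclear norm decomposition of Peysakhovich and Bottou, or any other.

**Definition 2.** For a symmetric matrix $N$, let $\nu_m(N)$ be the sum of the squares of its negative eigenvalues, omitting the $m$ most negative. Empty sums are zero. The deletion error of $M$ is
$$\delta_m(s)=\min_{|S|\le s}\nu_m(M_{S^c}).$$

Thus $\delta_0(s)$ is the least squared Frobenius distance to the positive semidefinite (PSD) cone that can be reached by deleting $s$ nodes. This definition involves no free diagonal and no rank constraint.

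**Proposition 1 (main result).** *Let $M$ be any AR decomposition of type $(p,q)$ of any network $P$. For every $m\ge0$,*
$$\delta_m(k+q)\ \le\ e(k,m)\ \le\ \delta_m(k-p),$$
*where the lower bound holds for all $k\ge0$ and the upper bound for all $k\ge p$.*

*In particular, for $\varepsilon\ge0$, let $K=\min\{k:e(k,m)\le\varepsilon\}$ and $L=\min\{s:\delta_m(s)\le\varepsilon\}$. Then*
$$L-q\le K\le L+p .$$

The case $m=0$ is the dot product model. The cases $0<m<q$ describe an AR model with too few repel dimensions.

The proof is in the Appendix, and the idea is as follows. Given a fit $G$, the residual $X=G-M$ has at most $k+q$ positive eigenvalues. Its diagonal may be huge. We show that deleting one node per positive eigenvalue makes the entire norm of what remains of $X_+$, diagonal included, at most $\|X\|_o$. Adding $X_+$ to $M$ then removes the excess negative eigenvalues, at a cost on the remaining nodes that is no greater than the error of $G$.

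**Proposition 2.** *Both shifts are optimal, even for $m=0$ and for AR decompositions of minimum rank.*

1. *For every $p\ge0$ and $q\ge1$, there are such a decomposition of type $(p,q)$ and a $k$ with $e(k)=0<\delta_0(k+q-1)$.*
2. *For every $p\ge1$ and $q\ge0$, there is such a decomposition of type $(p,q)$ with $e(p-1)>\delta_0(0)$.*

## 4 Examples

**Complete bipartite graphs.** Let $P$ be the adjacency matrix of $K_{a,b}$ with $a\le b$. Take $M=P$, which has type $(1,1)$. After deleting $s_1$ and $s_2$ nodes from the two sides, $\nu_0$ equals $(a-s_1)(b-s_2)$. Hence $\delta_0(s)=b\max(a-s,0)$, and Proposition 1 gives
$$\big|e(k)-b(a-k)\big|\le b\qquad(1\le k\le a).$$
For $a=b$, the explained fraction $1-e(k)/\|P\|_F^2$ is therefore within $\frac1{2a}$ of $\frac12+\frac k{2a}$. Explaining even 51% of this graph takes about $a/50$ dimensions, while two AR dimensions explain all of it.

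**Bounded networks.** Suppose $M$ has type $(p,q)$ and all its entries lie in $[-1,1]$. Setting $s$ rows and the corresponding columns to zero moves $M$ by at most $\sqrt{2ns}$ in Frobenius norm. Distance to the PSD cone is 1-Lipschitz, so for $k\ge p$,
$$\|M_-\|_F-\sqrt{2n(k+q)}\ \le\ \sqrt{e(k)}\ \le\ \|M_-\|_F .$$
If also $k+q=o(n)$, then $e(k)=\|M_-\|_F^2+o(n^2)$. On this scale, the best dot product model does no better than discarding the negative eigenvalues.

**Two heterophilous communities.** Take two equal blocks, with weight $u\ge0$ inside each block and $v>u$ between them. If $k\ge1$ and $k/n\to\alpha\le\frac12$, then
$$\frac{e(k)}{n^2}\ \longrightarrow\ \frac14\Big(\sqrt{u^2(1-\alpha)^2+(v^2-u^2)(1-2\alpha)}-u(1-\alpha)\Big)^2. \tag{1}$$
Section 7.1 derives this from a formula for all block models.

## 5 Observed Networks

### 5.1 A Bound Without a Rank Assumption

Let $g(k,m)=\|P\|_F^2-e(k,m)$ be the explained sum of squares. Let $\Lambda(k,m)$ be the sum of the squares of the $k$ largest positive and the $m$ most negative eigenvalues of $P$. Put $\deg_i=\sum_jP_{ij}^2$, which is the usual degree in an unweighted graph. Let $h_s$ be the sum of the $s$ largest degrees. In each sum, if fewer terms exist, we take all of them.

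**Proposition 3.** *For every network and all $k,m\ge0$,*
$$\max\{\Lambda(k,m),\,h_k\}\ \le\ g(k,m)\ \le\ \Lambda(k,m)+2h_{k+m}.$$
*For networks with signed weights, the constant 2 cannot be lowered.*

This determines $g(k,0)$ within a factor of 3 for every network. In an unweighted graph of maximum degree $\Delta$, leaving the diagonal unscored lowers the optimal $k$-dimensional error by at most $2k\Delta$.

### 5.2 Sampled Block Models

Fix a symmetric matrix $B\in[0,1]^{d\times d}$ with $p$ positive and $q\ge1$ negative eigenvalues. Divide $n$ nodes into blocks of sizes $n_c$, with $n_c/n\to\pi_c>0$. Join each pair of distinct nodes independently, with probability $\rho_nB_{cc'}$ if they lie in blocks $c$ and $c'$. Here $0<\rho_n\le1$. Let $P$ be the resulting adjacency matrix.

**Proposition 4.** *Suppose $n\rho_n/\log n\to\infty$, and let $k^*$ be the least $k$ with $e(k)\le e(p,q)$. There are constants $c_1,c_2>0$, depending only on $B$ and $\pi$, such that with probability tending to one,*
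$$c_1n\rho_n\le k^*\le c_2n\rho_n .$$

## 6 Conclusion

Under squared off-diagonal error, the dot product model compensates for missing repel dimensions one node at a time, up to a shift of at most the AR rank. This turns an exact separation for one family of graphs into a description of the whole error curve of every network of low AR rank.

We leave open the leading constant in Proposition 4, and whether a deletion rule also holds for the cross-entropy loss used with link functions.

## 7 Appendix

### 7.1 Stochastic Block Models

Let $B$ be a symmetric $d\times d$ matrix with $p$ positive and $q$ negative eigenvalues. Let the blocks have sizes $n_1,\dots,n_d\ge1$, and let $Z$ be the $n\times d$ membership matrix. The network $P_B$ is the off-diagonal part of $M=ZBZ'$. For $x\in[0,\infty)^d$, put
$$F(x)=\nu_0\big(\operatorname{diag}(\sqrt x)\,B\operatorname{diag}(\sqrt x)\big).$$

**Proposition 5.** *Fix $B$. Suppose that $n\to\infty$, $n_c/n\to\pi_c$, $k\ge p$ and $k/n\to\alpha\in[0,1]$. Then the dot product error of $P_B$ satisfies*
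$$\frac{e(k)}{n^2}\to\Phi(\alpha):=\min\Big\{F(x):0\le x_c\le\pi_c,\ \sum_cx_c\ge1-\alpha\Big\}.$$
*Moreover, $\Phi(\alpha)=0$ if and only if $B$ can be made PSD by deleting blocks of total proportion at most $\alpha$.*

*Proof.* If $T$ contains $y_c$ nodes of block $c$, then $M_T$ has the same nonzero eigenvalues as $\operatorname{diag}(\sqrt y)B\operatorname{diag}(\sqrt y)$. Thus $\nu_0(M_T)=n^2F(y/n)$. By Proposition 1, it suffices to prove that $\delta_0(s)/n^2\to\Phi(\alpha)$ whenever $s/n\to\alpha$.

The function $F$ is continuous, and every limit point of the optimal vectors $y/n$ is feasible for $\Phi(\alpha)$. This gives $\liminf\delta_0(s)/n^2\ge\Phi(\alpha)$.

Conversely, take a feasible $x$ and delete $\min\{n_c,\lfloor n(\pi_c-x_c)\rfloor\}$ nodes from block $c$. This deletes at most $\alpha n=s+o(n)$ nodes. Restore $o(n)$ of them so that at most $s$ are deleted. Then $y/n\to x$, which gives the matching bound on the limit superior.

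Finally, $F(x)=0$ exactly when $B$ is PSD on the support of $x$. This proves the last statement. ∎

To obtain (1), note first that $F$ is nondecreasing in each coordinate. Indeed, multiplying on both sides by a diagonal matrix with entries in $[0,1]$ preserves the PSD cone and contracts Frobenius distances. We may therefore take $x_1+x_2=1-\alpha$. In the two-block example,
$$2\sqrt{F(x)}=\sqrt{u^2(x_1+x_2)^2+4(v^2-u^2)x_1x_2}-u(x_1+x_2).$$
This is least when $x_1x_2$ is least, which happens at $x=(\frac12-\alpha,\frac12)$.

For exact representation, the dimension can be found with no shift at all.

**Proposition 6.** *The least dimension of an exact dot product representation of $P_B$ is*
$$\min\Big\{\operatorname{rank}(B+\operatorname{diag}t)+\sum_{c:\,t_c\ne0}(n_c-1)\ :\ t\in\mathbb R^d,\ B+\operatorname{diag}t\succeq0\Big\}.$$
*If $B$ is nonsingular and $2\le n_1\le\dots\le n_d$, this is at least $d+\sum_{c\le q}(n_c-2)$.*

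*Proof.* The Gram matrices of exact representations are the PSD matrices $G=ZBZ'+D$ with $D$ diagonal. Let $D_c$ be the part of $D$ on block $c$. Let $W_c$ be the space of vectors supported on that block with sum zero, and write $D_c|_{W_c}$ for the restricted quadratic form.

Suppose each block has a vector $z_c$, supported on that block, and a number $t_c$ with
$$\mathbf 1'z_c=1,\qquad D_cz_c=t_c\mathbf 1. \tag{2}$$
For $w\in W_c$ we have $Z'w=0$ and $w'D_cz_c=0$. Taking the $z_c$ together with bases of the $W_c$ as a new basis, we get the congruences
$$G\cong(B+\operatorname{diag}t)\oplus\bigoplus_cD_c|_{W_c},\qquad D_c\cong(t_c)\oplus D_c|_{W_c}. \tag{3}$$

*Lower bound.* Let $G\succeq0$. On the affine space $\mathbf 1'z=1$ in block $c$, the quadratic function $z'D_cz$ is at least $-B_{cc}$. A quadratic function that is bounded below on an affine space attains its minimum, and a minimizer satisfies (2). By (3), $B+\operatorname{diag}t\succeq0$.

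If $t_c\ne0$, then (2) shows that no diagonal entry of $D_c$ vanishes. So $D_c|_{W_c}$ has rank $n_c-1$. Adding ranks in (3) proves the lower bound.

*Upper bound.* Given a feasible $t$, choose $D_c$ as follows.

- If $t_c\ge0$, take $D_c=n_ct_cI$ and $z_c=\mathbf 1/n_c$.
- If $t_c<0$, take $D_c=\operatorname{diag}(-\beta,1,\dots,1)$ with $1/\beta=n_c-1-1/t_c>0$, and take $z_c=t_cD_c^{-1}\mathbf 1$.

Both choices satisfy (2). In the second case $D_c$ is nonsingular with exactly one negative eigenvalue, so $D_c|_{W_c}$ is positive definite by (3). Thus $D_c|_{W_c}$ is zero when $t_c=0$ and positive definite otherwise. Hence $G$ is PSD with the stated rank.

*The last claim.* For a feasible $t$, the form $\operatorname{diag}t$ is positive definite on the negative eigenspace of $B$. So the support $C$ of $t$ has at least $q$ elements. Also $\operatorname{rank}(B+\operatorname{diag}t)\ge d-|C|$. The objective is therefore at least $d+\sum_{c\in C}(n_c-2)$. ∎

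For a complete $d$-partite graph with $d\ge2$, feasibility forces every $t_c>0$, and $t=\mathbf 1$ gives rank one. The dimension is therefore $n-d+1$, which includes the value $2a-1$ for $K_{a,a}$.

When $q\ge1$ and all blocks have linear size, the last claim raises the bound "more than $d$" of Peysakhovich and Bottou to a bound linear in $n$. Their statement does need a condition on the block sizes. For $B=\begin{pmatrix}u&v\\v&u\end{pmatrix}$ with $0<u<v$ and $n_1=2$, the choice $t=(v^2/u-u,\,0)$ gives dimension $2=d$. Proposition 6 shows that blocks of size at least 3 suffice.

### 7.2 Proofs of Main Text Results

We use the inequality of Hoffman and Wielandt (1953). For symmetric $N$ and $H$ with eigenvalues in decreasing order,
$$\|N-H\|_F^2\ge\sum_i(\lambda_i(N)-\lambda_i(H))^2 .$$
It has two immediate consequences:
$$\nu_m(N)=\min\{\|N-H\|_F^2:H\text{ symmetric with at most }m\text{ negative eigenvalues}\}, \tag{4}$$
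$$\Lambda(k,m)=\max\{2\langle P,H\rangle-\|H\|_F^2:H\text{ of type }(k,m)\}. \tag{5}$$
Both are attained by truncating the eigendecomposition.

The leverage scores $\ell_i$ of a symmetric matrix $Y$ are the diagonal entries of the orthogonal projection $\Pi$ onto its column space. They lie in $[0,1]$ and sum to $\operatorname{rank}Y$.

**Lemma 1.** *For every symmetric $Y$ and every $i$,*
$$(1-\ell_i)Y_{ii}^2\le\ell_i\sum_{j\ne i}Y_{ij}^2 .$$

*Proof.* Since $Y=\Pi Y$, we have $Y_{ii}=\sum_j\Pi_{ij}Y_{ji}$. Also $\sum_j\Pi_{ij}^2=\ell_i$. Cauchy–Schwarz gives $Y_{ii}^2\le\ell_i\sum_jY_{ij}^2$. Subtract $\ell_iY_{ii}^2$ from both sides. ∎

The next lemma is the key step.

**Lemma 2.** *If a symmetric matrix $X$ has exactly $r$ positive eigenvalues, then there is a set $T$ of $n-r$ indices with*
$$\|(X_+)_T\|_F\le\|X\|_o .$$

*Proof.* Put $Y=X_+$ and $N=X_-$. We have $\|X\|_F^2=\|Y\|_F^2+\|N\|_F^2$ and $X_{ii}=Y_{ii}-N_{ii}$. Both $Y$ and $N$ have nonnegative diagonals, so
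$$\|X\|_o^2=\|Y\|_o^2+\|N\|_o^2+2\sum_iY_{ii}N_{ii}\ \ge\ \|Y\|_o^2. \tag{6}$$

For $x\in[0,1]^n$, define
$$f(x)=\sum_ix_iY_{ii}^2+\sum_{i\ne j}x_ix_jY_{ij}^2 .$$
At the indicator vector of a set $T$, this equals $\|Y_T\|_F^2$.

Start at $x_i=1-\ell_i$, where the $\ell_i$ are the leverage scores of $Y$. Then $\sum_ix_i=n-r$. By Lemma 1 and symmetry,
$$f(x)\le\sum_{i\ne j}\Big[\frac{\ell_i+\ell_j}2+(1-\ell_i)(1-\ell_j)\Big]Y_{ij}^2\ \le\ \|Y\|_o^2 . \tag{7}$$
The last step holds because the bracket equals $1-\frac{\ell_i+\ell_j}2+\ell_i\ell_j$, which is at most 1.

It remains to round $x$. Its sum is an integer, so if it has a fractional coordinate then it has two, say $i$ and $j$. Replace them by $x_i+\tau$ and $x_j-\tau$. As a polynomial in $\tau$, the function $f$ has degree at most two, and the coefficient of $\tau^2$ is $-2Y_{ij}^2\le0$. By concavity, one endpoint of the interval of $\tau$ allowed by $[0,1]^n$ has value at most $f(x)$.

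Moving to that endpoint preserves the sum and reduces the number of fractional coordinates. Repeating, we reach the indicator of a set $T$ of size $n-r$ without increasing $f$. Now apply (7) and (6). ∎

**Lemma 3.** *Let $S$ be a set of nodes and $T=S^c$. If $H$ is a matrix of type $(k,m)$ indexed by $T$, then*
$$e(k+|S|,m)\le\|P_T-H\|_o^2 .$$

*Proof.* For $\tau>0$, define vectors $w_i\in\mathbb R^S$ by
$$w_i(s)=\begin{cases}\tau,&i=s,\\ P_{is}/(2\tau),&i\in S\setminus\{s\},\\ P_{is}/\tau,&i\in T.\end{cases}$$
Let $i\ne j$. If at least one of $i,j$ lies in $S$, then $w_i\cdot w_j=P_{ij}+O(\tau^{-2})$. If both lie in $T$, then $w_i\cdot w_j=O(\tau^{-2})$.

Extend $H$ by zeros and add the Gram matrix of the $w_i$. The result has type $(k+|S|,m)$, and its error tends to $\|P_T-H\|_o^2$ as $\tau\to\infty$. ∎

**Proof of Proposition 1.** *Lower bound.* Let $G=UU'-VV'$ have type $(k,m)$, and put
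$$X=G-M=(UU'+RR')-(VV'+AA').$$
Then $X$ has at most $k+q$ positive eigenvalues, and $\|X\|_o=\|P-G\|_o$. Lemma 2 gives a set $T$, omitting at most $k+q$ nodes, with $\|(X_+)_T\|_F\le\|P-G\|_o$.

The matrix
$$M+X_+=G+X_-=(UU'+X_-)-VV'$$
is a PSD matrix minus a PSD matrix of rank at most $m$. The same is true of its principal submatrix on $T$, which therefore has at most $m$ negative eigenvalues. By (4),
$$\delta_m(k+q)\le\nu_m(M_T)\le\|(X_+)_T\|_F^2\le\|P-G\|_o^2 .$$
Take the infimum over $G$.

*Upper bound.* Choose $S$ attaining $\delta_m(k-p)$, and put $T=S^c$. Form $H$ from $M_T$ by keeping its positive eigenvalues and its $m$ most negative eigenvalues (all the negative ones if there are fewer). Since $M_T$ has type $(p,q)$, the matrix $H$ has type $(p,m)$. By Lemma 3,
$$e(k,m)\le e(p+|S|,m)\le\|M_T-H\|_o^2\le\|M_T-H\|_F^2=\delta_m(k-p).$$

Finally, $\delta_m(K+q)\le e(K,m)\le\varepsilon$ gives $L\le K+q$. Likewise $e(L+p,m)\le\delta_m(L)\le\varepsilon$ gives $K\le L+p$. ∎

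**Proof of Proposition 2.** Put $r=p+q$ and $n=2r$. Both examples have the form
$$M=\begin{pmatrix}N&N\\N&N\end{pmatrix},$$
where $N$ is a symmetric $r\times r$ matrix with $p$ positive and $q$ negative eigenvalues. Let $P$ be the off-diagonal part of $M$. Every AR decomposition of $P$ contains the nonsingular upper right block $N$, so $M$ has minimum rank. The nonzero eigenvalues of $M$ are twice those of $N$.

For part 1, choose a rank-$q$ orthogonal projection $Q$ on $\mathbb R^r$ whose range contains $\mathbf 1$. Then $Q_{ii}\ge1/r$. Take $2N=\eta(I-Q)-Q$ with $0<\eta<1/r$. Every diagonal entry of $M$ is negative, so $\delta_0(n-1)>0$. On the other hand, $M+I$ is PSD of rank $n-q$, so $e(n-q)=0$. Take $k=n-q$.

For part 2, take $N=\tau I_p\oplus(-I_q)$ with $\tau>2\sqrt q$. Then $\delta_0(0)=4q$. The network contains $\tau I_p$ as a submatrix that avoids the diagonal. This submatrix is at Frobenius distance $\tau$ from the matrices of rank less than $p$. Hence $e(p-1)\ge\tau^2>4q$. ∎

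**Proof of Proposition 3.** The bound $g(k,m)\ge\Lambda(k,m)$ follows from (5) and $\|\cdot\|_o\le\|\cdot\|_F$. For $g(k,m)\ge h_k$, apply Lemma 3 with $H=0$ and with $S$ the $\min(k,n)$ nodes of largest degree.

For the upper bound, let $G$ have type $(k,m)$ and leverage scores $\ell_i$. Put
$$w_i=\sqrt{1-\ell_i},\qquad H_{ij}=w_iw_jG_{ij}.$$
Then $H$ also has type $(k,m)$. Lemma 1 gives $H_{ii}^2\le\ell_i(1-\ell_i)\sum_{j\ne i}G_{ij}^2$. Therefore
$$\|G\|_o^2-\|H\|_F^2\ge\sum_{i\ne j}\gamma_{ij}G_{ij}^2,$$
where
$$\gamma_{ij}=1-(1-\ell_i)(1-\ell_j)-\frac{\ell_i(1-\ell_i)+\ell_j(1-\ell_j)}2=\frac{\ell_i+\ell_j+(\ell_i-\ell_j)^2}{2}.$$
Since $P$ has zero diagonal, (5) now gives
$$\begin{aligned}\|P\|_F^2-\|P-G\|_o^2&=2\langle P,G\rangle-\|G\|_o^2\\&\le\Lambda(k,m)+\sum_{i\ne j}\big[2(1-w_iw_j)P_{ij}G_{ij}-\gamma_{ij}G_{ij}^2\big].\end{aligned} \tag{8}$$

We claim that
$$(1-w_iw_j)^2\le(\ell_i+\ell_j)\gamma_{ij}. \tag{9}$$
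Assume $w_i\ge w_j$, and write $\sigma=\ell_i+\ell_j$ and $\zeta=(w_i-w_j)^2$. We have $0\le w_i-w_j\le w_i(1-w_j)$ and $(1-w_j)^2\le1-w_j^2\le\sigma$. Thus $\zeta\le\sigma(w_i+w_j)^2$. Multiplying by $\zeta$ gives $\zeta^2\le\sigma(\ell_i-\ell_j)^2$. Since $1-w_iw_j=(\sigma+\zeta)/2$, we obtain
$$(1-w_iw_j)^2\le\frac{\sigma^2+\zeta^2}2\le\sigma\gamma_{ij},$$
which is (9).

If $\gamma_{ij}>0$, completing the square and using (9) bounds the corresponding summand of (8) by $(\ell_i+\ell_j)P_{ij}^2$. If $\gamma_{ij}=0$, then $\ell_i=\ell_j=0$ and the summand vanishes. The sum in (8) is therefore at most $2\sum_i\ell_i\deg_i$. This is at most $2h_{k+m}$, because $0\le\ell_i\le1$ and $\sum_i\ell_i\le k+m$. Take the supremum over $G$.

For sharpness, let every off-diagonal weight be $-1$. Then $\Lambda(1,0)=1$ and $h_1=n-1$, while Lemma 3 with $|S|=1$ and $H=0$ gives $g(1,0)\ge2(n-1)$. Let $n\to\infty$. ∎

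**Proof of Proposition 4.** Put $\theta=n\rho_n$. We use the following case of Theorem 5.2 of Lei and Rinaldo (2015). If a graph on $n$ nodes has independent edges with probabilities at most $\theta/n$, and $\theta\ge\log n$, then its adjacency matrix satisfies $\|P-\mathbb EP\|_{\rm op}\le C_0\sqrt\theta$ with probability at least $1-1/n$. Here $C_0$ is an absolute constant.

The matrix $\rho_nZBZ'$ differs from $\mathbb EP$ by a diagonal matrix of norm at most 1. It has exactly $p$ positive eigenvalues. Its least eigenvalue, divided by $\theta$, tends to the least eigenvalue of $\operatorname{diag}(\sqrt\pi)B\operatorname{diag}(\sqrt\pi)$, which is negative. By Weyl's inequality, there are constants $c,C>0$ such that, with probability tending to one,
$$\lambda_{p+1}(P)\le C\sqrt\theta,\qquad\lambda_n(P)\le-c\theta .$$
Since $B\ne0$, all $\pi_c>0$ and $\theta/\log n\to\infty$, Chernoff bounds also show that, with probability tending to one, the maximum degree is at most $2\theta$ and the average degree is at least $c'\theta$. Here $c'>0$ is a constant. Assume that all these bounds hold.

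By Proposition 3,
$$g(p,q)\ge\Lambda(p,0)+c^2\theta^2,\qquad g(k,0)\le\Lambda(p,0)+(C^2+4)k\theta .$$
Hence $k^*\ge c^2\theta/(C^2+4)$.

In the other direction, $\|P\|_{\rm op}$ is at most the maximum degree, so Proposition 3 gives $g(p,q)\le(p+q)(4\theta^2+4\theta)$. Take
$$k=\big\lceil4(p+q)(\theta+1)/c'\big\rceil .$$
If $k\le n$, then $g(k,0)\ge h_k\ge kc'\theta\ge g(p,q)$. If $k>n$, then $e(k)=0$, since $P+\tau I$ is PSD for large $\tau$. In either case $k^*\le k=O(\theta)$. ∎
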